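# On the Computation Capacity of Arithmetic Sum over Regular Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For computing the arithmetic sum of $s$ sources over a directed acyclic network, the known general bounds on the capacity can differ by a factor of order $\log s$. We consider two-hop networks in which each relay observes $d$ sources and each source is observed by relays of total capacity $\kappa$. For independent, identically distributed sources on a finite integer alphabet, we show that the capacity is $(2+o(1))\kappa/\log d$ as $d\to\infty$, regardless of the number of sources and of how the observations overlap. This rate is achieved with zero error by variable-length codes, and the matching upper bound is a strong converse. The upper bound comes from an inequality that holds in every directed acyclic network. If a cut separates a set $U$ of sources from the terminal and each of its edges is reachable from at most $d$ of them, then the cut must carry $(|U|/d)(H_d-o(1))$ bits per instance, where $H_d$ is the entropy of a sum of $d$ sources. The achievable scheme is a fountain code over the integers.

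## I. Introduction

In network function computation, the terminal of a directed acyclic network wants a function of the data observed at the sources. The computation capacity is the largest number of instances of the function that it can recover per use of the network. Cut-set arguments determine this capacity on trees [2], [3], and for the sum over a finite field they determine it on every single-terminal network [2], [4].

The sum over the integers is the standard example where these arguments fail. Appuswamy et al. [2] found its fixed-length capacity on a diamond network with three binary sources. Tripathy and Ramamoorthy [1] assumed uniform bits on the same network, introduced variable-length network codes, and placed the capacity between $4/5$ and $8/9$. They asked whether entropy arguments of their kind could improve on cut-set bounds in more general settings, and in [5] they treated other functions on the diamond. Fixed-length capacities of some other small networks were found in [6], [7].

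For arbitrary networks, the cut-set bound was corrected in [8] and strengthened in [9], and a version for uniquely decodable codes was given in [10]. The last two bounds gain by splitting a cut into parts, each of which isolates some sources that reach no other part. This gain disappears when the observations overlap heavily. On the achievable side, one can add along trees, or compute the sum in a prime field large enough to hold it [2]. The latter scheme works on every network, at a cost of about $\log s$ bits per instance. Two-hop networks of the kind considered here have been studied for linear functions over finite fields [11].

The closest earlier result comes from complexity theory. Lecomte, Ramakrishnan and Tan [12] showed that if the sum of $s$ bits is determined by Boolean functions of $d$ bits each, then $\Omega((s/d)\log d)$ functions are needed. Their key lemma says that if only $q$ of the functions read a given input, then the outputs reveal at least $2^{-O(q)}$ bits about that input. Our converse starts from their idea. Their lemma concerns a single instance, however. In a block code $q$ grows linearly with the block length, so the lemma gives no bound on capacity.

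### A. Main contribution

The sources in the first three items are independent and identically distributed on a finite alphabet. The $o(1)$ terms are for $d\to\infty$, uniformly over networks.

- We find the capacity for arithmetic sum, to first order, of every regular relay network (Theorem 1). The same theorem covers the histogram function. For resolvable networks it gives the cost per instance up to an additive $o(1)$.
- We prove an upper bound for all directed acyclic networks (Theorem 2). It implies that encoders that see $d$ sources each can save only $o(1)$ bits per $d$ sources by overlapping their observations. On some networks it improves the bounds of [8]–[10] by a factor of order $\log s$, which is the largest order possible.
- We give a zero-error code for all relay networks (Theorem 4). The cost of a transmitted symbol depends on how many sources its relay sees, and not on $s$.
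- For a single instance with worst-case binary inputs, we sharpen the bound of [12] to $(s/d)(\log d-o(1))$ bits (Theorem 3).

The capacity results are asymptotic in $d$ and do not address the diamond network itself.

Section II gives the model and states the capacity theorem. Section III proves the upper bound, using an entropy inequality that is derived in Section IV. Section V describes the code and completes the proof of the capacity theorem. Section VI lists open problems.

## II. Problem formulation

Logarithms and entropies are in bits, and $[m]=\{1,\dots,m\}$. Let $X$ have a distribution $\mu$ with finite support $\mathcal X\subset\mathbb Z^r$, and assume that the differences of elements of $\mathcal X$ generate $\mathbb Z^r$. The usual arithmetic sum is the case $r=1$, where every nonconstant source meets the assumption after a shift and a scaling. If $\mathcal X$ consists of $0$ and the unit vectors $\mathbf u_1,\dots,\mathbf u_r$, the sum is the histogram of sources with $r+1$ letters. The distribution $\mu$ is fixed throughout, and constants may depend on it.

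Source $i\in[s]$ observes a block $\mathbf X_i\in\mathcal X^k$. All $sk$ symbols are independent with distribution $\mu$. The terminal wants $\boldsymbol\Sigma=\mathbf X_1+\dots+\mathbf X_s$. We write $\mathbf X_A=(\mathbf X_i)_{i\in A}$ and $A^c=[s]\setminus A$.

Let $B_m$ be a sum of $m$ independent copies of $X$, and let $\nu=2\pi\mathrm e\,(\det\operatorname{Cov}X)^{1/r}$. The local limit theorem gives (see Appendix A)

$$H_m:=H(B_m)=\frac r2\log(\nu m)+o(1),\qquad \tau_m:=\sum_{j=1}^r d_{\rm TV}(B_m,B_m+\mathbf u_j)\to0. \tag{1}$$

A network is a directed acyclic graph in which edge $e$ carries $c_e$ bits per time slot. Each $c_e$ is a positive integer or $\infty$. The following definition extends that of [1].

**Definition 1.** In slot $n$ of a $(k,N)$ network code, each node sends on each outgoing edge a function of its own source block, if it has one, and of what it has received in slots $1,\dots,n$. The variable $N$ is a stopping time for the sequence received by the terminal. The terminal estimates $\boldsymbol\Sigma$ from its first $N$ slots. The rate is $k/\mathbb EN$. The code is *fixed-length* if $N$ is constant.

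**Definition 2.** Each of the following capacities is the supremum of the limiting rates of sequences of codes with $k\to\infty$:

- $\mathcal C_{\rm fix}$, for fixed-length codes with zero error;
- $\mathcal C_0$, for codes with zero error;
- $\mathcal C_{\rm van}$, for codes whose block error probability tends to zero;
- $\mathcal C_*$, for fixed-length codes that decode correctly with probability $2^{-o(k)}$.

We let $k\to\infty$, whereas [1] takes a supremum over all $k$. At any rate above $\mathcal C_*$, fixed-length codes succeed with exponentially small probability. We have

$$\mathcal C_{\rm fix}\le\mathcal C_0\le\mathcal C_{\rm van}\le\mathcal C_*.$$

For the last inequality, truncate a code after $\lfloor(1+\alpha)\mathbb EN\rfloor$ slots. By Markov's inequality it still succeeds with probability at least $\alpha/(1+\alpha)-o(1)$, and $\alpha>0$ is arbitrary.

**Definition 3.** In a *relay network*, relay $e$ receives the sources in a nonempty set $V_e\subseteq[s]$, called its *view*, over links of infinite capacity. It has one edge to the terminal, of finite capacity $c_e$. The min-cut of source $i$ is $\kappa_i=\sum_{e:\,i\in V_e}c_e$, which we assume is positive.

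The network is *$(d,\kappa)$-regular* if every $|V_e|$ equals $d$ and every $\kappa_i$ equals $\kappa$. It is *resolvable* if, in addition, every $c_e$ equals $1$ and the relays fall into $\kappa$ classes, each of whose views partition $[s]$.

The network of [1] has the views $\{1,3\}$ and $\{2,3\}$. Regular networks include those defined by block designs and by biregular bipartite graphs.

**Theorem 1.** *As $d\to\infty$, the following hold uniformly over all $(d,\kappa)$-regular relay networks.*

1. *Each of $\mathcal C_0$, $\mathcal C_{\rm van}$ and $\mathcal C_*$ equals*
$$(1+o(1))\,\frac{2\kappa}{r\log d}.$$
2. *$\mathcal C_{\rm fix}\ge(1-o(1))\,\kappa/(r\log d)$.*
3. *If the network is resolvable, then each capacity in part 1 equals $\kappa/(H_d-o(1))$.*

*Parts 1 and 2 also hold for sequences of relay networks in which every $\kappa_i$ equals $\kappa$, the largest view has size $d\to\infty$, and the mean view size $\sum_ec_e|V_e|/\sum_ec_e$ is $d^{1-o(1)}$.*

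## III. Upper bound on computing capacity

In this section the network is arbitrary. Let $U$ be a nonempty set of sources. Let $C$ be a set of edges of finite total capacity $c(C)$ that meets every path from $U$ to the terminal. For $e\in C$, let $V_e$ be the set of sources in $U$ from which the tail of $e$ can be reached.

**Theorem 2.** *There is a sequence $\omega_d\to0$, depending only on $\mu$, such that the following holds for every network, all such $U$ and $C$, and every $R\in(0,\mathcal C_*)$.*

1. *If $|V_e|\le d$ for all $e\in C$, then*
$$\frac{c(C)}R\ \ge\ \frac{|U|}d\,(H_d-\omega_d). \tag{2}$$
2. *If $\bar d:=\sum_{e\in C}c_e|V_e|/c(C)$ is at least $2$, then*
$$\frac{c(C)}R\ \ge\ \frac{|U|}{\bar d}\cdot\frac r2\,\bigl(\log\bar d-\log\log\bar d-O(1)\bigr). \tag{3}$$

The ordinary cut-set bound has only $H_{|U|}$ on the right side. The term $(|U|/d)H_d$ in (2) is the cost of splitting $U$ into disjoint groups of size $d$ and sending the sum of each group.

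The proof has two ingredients. The first says that a sum of small conditional entropy must reveal information about each summand. For $\theta\in(0,1)$ and $b>0$, define

$$G(q)=\frac{\theta r\nu}{2\ln2}\cdot\frac1{2^{2q/r}+b\,2^{q/r}},\qquad q\ge0. \tag{4}$$

This function is positive and decreasing. It is also convex, since with $z=2^{q/r}$ convexity reduces to $2(2z+b)^2\ge(z+b)(4z+b)$. Section IV proves the following.

**Lemma 1.** *For every $\theta\in(0,1)$ there is $b>0$ with the following property. Fix a finite set $\mathcal W\subset\mathbb Z^r$. For a sequence of values $k\to\infty$, let $\mathbf X\in\mathcal X^k$, $\mathbf W\in\mathcal W^k$ and $Y$ be finitely valued random variables such that*

$$D\bigl(P_{\mathbf X\mathbf WY}\,\big\|\,\mu^{\otimes k}\times P_{\mathbf WY}\bigr)=o(k),\qquad H(\mathbf W+\mathbf X\mid Y)\le qk+o(k).$$

*Then $I(\mathbf X;\mathbf W+\mathbf X\mid Y)\ge kG(q)-o(k)$.*

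The second ingredient accumulates this information over the sources. We fix all sources outside a random subset and let the density of that subset grow from $0$ to $1$. Integration over such a parameter is familiar from the area theorem for erasure channels [13].

**Lemma 2.** *Let $G$ be any positive, decreasing, continuous and convex function on $[0,\infty)$. Let $V_e$, $e\in C$, be subsets of $U$ of size at most $d$. Suppose that numbers $a_e(A)\in[0,\gamma_e]$ are given for $e\in C$ and $A\subseteq U$, and that $h(A)=\sum_ea_e(A)$ satisfies*

$$h(A)-h(A\setminus\{i\})\ \ge\ G\Bigl(\sum_{e:\,i\in V_e}a_e(A)\Bigr)\qquad\text{for all }i\in A\subseteq U. \tag{5}$$

*Then $v=(d/|U|)\sum_e\gamma_e$ satisfies*

$$\int_0^{v(1+d^{-1/4})}\frac{dq}{G(q)}\ \ge\ d-\sqrt d.$$

*Proof.* Let $A_p$ contain each element of $U$ independently with probability $p$. Put $f(p)=(d/|U|)\,\mathbb Eh(A_p)$, which is a polynomial in $p$. Differentiating and applying (5) and Jensen's inequality gives

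$$f'(p)=\frac d{|U|}\sum_{i\in U}\mathbb E\bigl[h(A_p)-h(A_p\setminus\{i\})\,\big|\,i\in A_p\bigr]\ \ge\ d\,G(q(p)),$$

where

$$q(p)=\frac1{|U|}\sum_{i\in U}\mathbb E\Bigl[\sum_{e:\,i\in V_e}a_e(A_p)\,\Big|\,i\in A_p\Bigr]=\frac1{p|U|}\sum_e\mathbb E\bigl[\,|V_e\cap A_p|\,a_e(A_p)\bigr].$$

The variable $|V_e\cap A_p|$ has mean and variance at most $pd$, so $\mathbb E(|V_e\cap A_p|-pd)_+\le\sqrt{pd}$. Since $0\le a_e\le\gamma_e$,

$$q(p)\le\frac1{p|U|}\sum_e\Bigl(pd\,\mathbb Ea_e(A_p)+\gamma_e\sqrt{pd}\Bigr)=f(p)+\frac v{\sqrt{pd}}.$$

Let $\psi(p)=f(p)+vd^{-1/4}$. For $p\ge d^{-1/2}$ we have $q(p)\le\psi(p)$, and hence $\psi'(p)/G(\psi(p))\ge d$. Integrate this over $[d^{-1/2},1]$. The lemma follows because $\psi\ge0$ and $f(1)\le v$. ∎

*Proof of Theorem 2.* Fix $\theta$, and let $G$ be the function (4) with $b$ from Lemma 1. Take fixed-length codes with $N\le k/R$ and success probability $2^{-o(k)}$.

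Let $M_e$ be everything sent on edge $e$, and let $M=(M_e)_{e\in C}$. Then $M_e$ is a function of $(\mathbf X_{V_e},\mathbf X_{U^c})$, and the estimate of the terminal is a function of $(M,\mathbf X_{U^c})$.

Condition the sources on the event of correct decoding. All information quantities below refer to this conditional law. Its divergence from the original product law is $-\log\Pr(\text{success})=o(k)$. Under it, $\boldsymbol\Sigma$ is a function of $(M,\mathbf X_{U^c})$.

Order the edges of $C$. Pass to a subsequence along which the finitely many limits

$$a_e(A)=\lim\frac1kH(M_e\mid M_{<e},\mathbf X_{A^c}),\qquad e\in C,\ A\subseteq U,$$

exist. They satisfy $0\le a_e(A)\le\gamma_e:=c_e/R$. By the chain rule, $h(A)=\lim H(M\mid\mathbf X_{A^c})/k$.

We verify (5). Fix $i\in A$ and set

$$\mathbf W=\boldsymbol\Sigma-\mathbf X_i,\qquad Y=\bigl(\mathbf X_{A^c},\ (M_e)_{e:\,i\notin V_e}\bigr).$$

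Both are functions of the sources other than $i$. The chain rule and data processing for divergence therefore show that $(\mathbf X_i,\mathbf W,Y)$ meets the first hypothesis of Lemma 1. Since $U^c\subseteq A^c$, the pair $(M,Y)$ determines $\boldsymbol\Sigma$. Hence

$$H(\boldsymbol\Sigma\mid Y)\le H(M\mid Y)\le\sum_{e:\,i\in V_e}H(M_e\mid M_{<e},\mathbf X_{A^c}).$$

For the same reason,

$$H(M\mid\mathbf X_{A^c})-H(M\mid\mathbf X_{A^c},\mathbf X_i)=I(\mathbf X_i;M\mid\mathbf X_{A^c})\ge I(\mathbf X_i;M\mid Y)\ge I(\mathbf X_i;\boldsymbol\Sigma\mid Y).$$

Lemma 1, with $q=\sum_{e:\,i\in V_e}a_e(A)$, now gives (5).

For part 1, direct integration of (4) gives

$$\int_0^x\frac{dq}{G(q)}\le\frac{(2^{x/r}+b)^2}{\theta\nu}.$$

Lemma 2, with $v=d\,c(C)/(|U|R)$, then yields

$$2^{v(1+d^{-1/4})/r}\ \ge\ \sqrt{\theta\nu\,(d-\sqrt d)}-b.$$

By (1) and $d^{-1/4}\log d\to0$, this implies $v\ge H_d+\frac r2\log\theta-o(1)$. The $o(1)$ depends only on $d$, $\theta$ and $\mu$. Since $\theta<1$ is arbitrary, (2) follows.

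For part 2, take $\theta=1/2$ and remove the elements of $U$ one at a time. Summing (5), and using $a_e\le\gamma_e$ and convexity, we get

$$\frac{c(C)}R\ge h(U)\ge\sum_{i\in U}G\Bigl(\sum_{e:\,i\in V_e}\gamma_e\Bigr)\ge|U|\,G(q),\qquad q:=\frac{\bar d\,c(C)}{|U|R}.$$

Thus $q/G(q)\ge\bar d$, so $q\,2^{2q/r}$ is at least a positive constant times $\bar d$. This gives (3). ∎

### A. A single instance with worst-case inputs

Lemma 2 also applies to the setting of [12]. In place of Lemma 1 we use a counting version of their observation that the ordering of the Hamming weights forces information about an input to be revealed.

**Theorem 3.** *Let $g_e:\{0,1\}^s\to\mathcal M_e$ be functions that depend on at most $d$ variables each and together determine $x_1+\dots+x_s$. Then*

$$\sum_e\log|\mathcal M_e|\ \ge\ \frac sd\cdot\frac{\log(d-\sqrt d+1)}{1+d^{-1/4}}=\frac sd\,(\log d-o(1)).$$

*Proof.* Let $V_e$ be the set of variables read by $g_e$. Let $T(A)$ be the set of tuples $(g_e(x))_e$ with $x$ supported in $A$, and let $M$ be uniform on $T(A)$. Put $a_e(A)=H(M_e\mid M_{<e})$ and $\gamma_e=\log|\mathcal M_e|$. Then $h(A)=\log|T(A)|$.

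Fix $i\in A$ and let $q=\sum_{e:\,i\in V_e}a_e(A)$. Partition $T(A)$ according to the value of $M'=(M_e)_{e:\,i\notin V_e}$. Since $H(M\mid M')\le q$, there are at least $2^{H(M')}\ge2^{-q}|T(A)|$ parts.

In each part, take a tuple whose decoded sum is largest. It cannot come from an input supported in $A\setminus\{i\}$, because setting $x_i=1$ would then give a tuple in the same part with a larger sum. Hence $|T(A\setminus\{i\})|\le(1-2^{-q})|T(A)|$. This gives (5) with $G(q)=2^{-q}/\ln2$. Lemma 2 with $U=[s]$ completes the proof. ∎

When $d$ divides $s$, sending the sums of disjoint groups costs $(s/d)\log(d+1)$. In the terminology of [12], the $d$-composition complexity of the Hamming weight is therefore $(1+o(1))(s/d)\log d$ when $d$ and $s/d$ both tend to infinity.

## IV. Lower bound on the entropy increment

This section proves Lemma 1. We begin with one symbol. Entropy power inequalities for integer-valued variables have been studied before, for example in [14]. We need the sharp constant when one summand has much larger entropy than the other. To get it, we add many copies of the smaller summand and then apply the continuous inequality.

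**Claim 1.** *For every $\theta\in(0,1)$ there is $b>0$ such that every finitely valued $W\in\mathbb Z^r$ independent of $X$ satisfies*

$$I(X;W+X)\ \ge\ G\bigl(H(W+X)\bigr).$$

*Proof.* Let $\delta=I(X;W+X)=H(W+X)-H(W)$. Take $B_j$ independent of $W$ and $X$. By data processing,

$$H(W+B_j+X)-H(W+B_j)=I(X;W+B_j+X)\le\delta.$$

Summing over $j=0,\dots,m-1$ gives the inequality of Kaimanovich and Vershik [15],

$$H(W+B_m)-H(W)\le m\delta. \tag{6}$$

Let $\Theta$ and $\Theta'$ be uniform on $[0,1)^r$, independent of each other and of everything else. The differential entropies of $W+\Theta$ and $B_m+\Theta'$ are $H(W)$ and $H_m$.

Write $\Theta+\Theta'=Z+F$, with $Z\in\{0,1\}^r$ and $F\in[0,1)^r$. Then $F$ is uniform, and the components of $Z$ are independent given $F$. The differential entropy of $W+B_m+\Theta+\Theta'$ is

$$H(W+B_m+Z\mid F)=H(W+B_m)+I(Z;W+B_m+Z\mid F).$$

By the chain rule and data processing, the last term is at most $\sum_jI(Z_j;B_m+Z_j\mathbf u_j\mid F)$. A binary-input channel whose two output laws are at total variation distance $t$ is a degraded version of an erasure channel of capacity $t$. So this sum is at most $\tau_m$. The entropy power inequality [16] now gives

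$$H(W+B_m)+\tau_m\ \ge\ \frac r2\log\bigl(2^{2H(W)/r}+2^{2H_m/r}\bigr). \tag{7}$$

Choose $\gamma>0$ small enough that

$$\frac r{2\gamma}\log(1+\nu\gamma)>\frac{\theta r\nu}{2\ln2}. \tag{8}$$

For any $P\ge2^{2H(W)/r}$, put $m=\lceil\gamma P\rceil$. Combining (6) and (7),

$$P\delta\ \ge\ \frac Pm\Bigl[\frac r2\log\Bigl(1+\frac{2^{2H_m/r}}P\Bigr)-\tau_m\Bigr].$$

The right side depends only on $P$. By (1), it tends to the left side of (8) as $P\to\infty$. Choose $b$ so that it exceeds $\theta r\nu/(2\ln2)$ for all $P\ge b$.

Taking $P=2^{2H(W)/r}+b\,2^{H(W)/r}$ gives $\delta\ge G(H(W))$. Finally, $H(W)\le H(W+X)$ and $G$ is decreasing. ∎

To pass to blocks, we use the following continuity property. Suppose that two pairs $(A,B)$ and $(A',B')$ are at total variation distance $t$, and that $A$ and $A'$ take values in a finite set $\mathcal A$. Then

$$|H(A\mid B)-H(A'\mid B')|\le h_2(t)+t\log|\mathcal A|, \tag{9}$$

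where $h_2$ is the binary entropy function. To see this, couple the pairs so that they differ with probability $t$, and condition on whether they differ. The alphabet of $B$ does not enter the bound.

*Proof of Lemma 1.* Take $b$ from Claim 1 and put $\mathbf S=\mathbf W+\mathbf X$. Write $\mathbf X(j)$ for the $j$th symbol of $\mathbf X$, and $\mathbf X^{j-1}$ for the symbols before it. Let $J$ be uniform on $[k]$ and independent of the other variables. Define

$$Q^+=(J,\mathbf X^{J-1},\mathbf W,Y),\qquad Q=(J,\mathbf X^{J-1},\mathbf W^{J-1},Y).$$

Let $\tilde X\sim\mu$ be independent of $Q^+$, and let $\tilde S=\mathbf W(J)+\tilde X$.

By the chain rule for divergence, the divergence of $(\mathbf X(J),Q^+)$ from $(\tilde X,Q^+)$ is $o(1)$. By Pinsker's inequality, so is their total variation distance. The pair $(\mathbf W(J),Q)$ is a function of $Q^+$. Also, any two of $\mathbf X^{j-1}$, $\mathbf W^{j-1}$ and $\mathbf S^{j-1}$ determine the third. The chain rule for entropy and (9) therefore give

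$$
\begin{aligned}
\tfrac1kH(\mathbf X\mid Y)&\ \ge\ H(\mathbf X(J)\mid Q^+)=H(\tilde X)+o(1),\\
\tfrac1kH(\mathbf X\mid\mathbf S,Y)&\ \le\ H(\mathbf X(J)\mid\mathbf S(J),Q)=H(\tilde X\mid\tilde S,Q)+o(1),\\
\tfrac1kH(\mathbf S\mid Y)&\ \ge\ H(\mathbf S(J)\mid Q)=H(\tilde S\mid Q)+o(1).
\end{aligned}
$$

The first two lines show that $\frac1kI(\mathbf X;\mathbf S\mid Y)\ge I(\tilde X;\tilde S\mid Q)-o(1)$. Apply Claim 1 for each value of $Q$ and use the convexity of $G$ to get

$$I(\tilde X;\tilde S\mid Q)\ge G\bigl(H(\tilde S\mid Q)\bigr).$$

By the third line, $H(\tilde S\mid Q)\le q+o(1)$. The lemma follows because $G$ is decreasing and continuous. ∎

## V. Lower bound on computing capacity

**Theorem 4.** *For every $\epsilon>0$ there is a constant $K$, depending only on $\epsilon$ and $\mu$, such that every relay network satisfies*

$$\mathcal C_0\ \ge\ (1-\epsilon)\min_i\sum_{e:\,i\in V_e}\frac{c_e}{\frac r2\log|V_e|+K},$$

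$$\mathcal C_{\rm fix}\ \ge\ (1-\epsilon)\min_i\sum_{e:\,i\in V_e}\frac{c_e}{r\log|V_e|+K}.$$

Over a finite field, a code for the sum is a multicast code run backwards [2], [4]. Each transmitted symbol is assigned a vector. Each source expands its block in the vectors available to it, and each relay adds the coefficients that it receives.

We do the same over the integers. If the coefficients have bounded second moments, then a sum of $d$ of them has entropy at most $\frac12\log d+O(1)$. The next lemma keeps the second moments bounded while using almost no redundancy. For a linear form $\ell$, let $\|\ell\|$ be the Euclidean norm of its coefficient vector.

**Lemma 3.** *For every $\epsilon>0$ there are positive integers $g$, $\Delta$ and $\Gamma$ with the following property. Fix $\beta>0$, let $k\to\infty$ through multiples of $g$, and put $n=\lceil(1+\epsilon)k\rceil$. There is a finitely supported distribution on labelled vectors in $\mathbb Z^k$ such that independent samples $w_1,\dots,w_n$ satisfy the following on an event $\mathcal G$ of probability $1-o(1)$.*

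*There are a set $E\subseteq[k]$ with $|E|\le\beta k$ and linear forms $\ell_1,\dots,\ell_n$ with integer coefficients, all determined by the samples, such that*

$$\Delta x=\sum_{\lambda=1}^n\ell_\lambda(x)\,w_\lambda+\Delta\,x|_E\qquad\text{for all }x\in\mathbb Z^k. \tag{10}$$

*Here $x|_E$ agrees with $x$ on $E$ and is zero elsewhere. Moreover, $\mathbb E\bigl[\|\ell_\lambda\|^2\mathbf 1_{\mathcal G}\bigr]\le\Gamma$ for every $\lambda$.*

The constants $\Delta$ and $\Gamma$ do not depend on $\beta$. This is what removes the dependence on the number of sources. The proof is in Appendix B. It adapts two devices from erasure coding: MDS codes on short blocks [17], and a cascade of sparse random codes [18].

*Proof of Theorem 4.* Put $\rho_e=\frac r2\log|V_e|+K$, with $K>0$ chosen below, and let

$$R_0=\min_i\sum_{e:\,i\in V_e}c_e/\rho_e.$$

Give relay $e$ a set of $n_e=\lceil nc_e/(R_0\rho_e)\rceil$ independent vectors from Lemma 3. The relays that see source $i$ hold at least $n$ vectors in total. Assign $n$ of these to source $i$ before they are drawn. One vector may be assigned to many sources.

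For large $k$, the events $\mathcal G$ of all $s$ sources hold together with probability at least $1/2$. Condition on this. Source $i$ then has a set $E_i$ and forms $\ell_{i\lambda}$ that satisfy (10), with $\mathbb E\|\ell_{i\lambda}\|^2\le2\Gamma$. Put $\ell_{i\lambda}=0$ for the vectors not assigned to $i$.

For each of its vectors $w_\lambda$, relay $e$ computes

$$Y_\lambda=\sum_{i\in V_e}\ell_{i\lambda}(\mathbf X_i)\in\mathbb Z^r,$$

where the forms act separately on the $r$ components. In addition, one relay that sees source $i$ forwards the symbols of $\mathbf X_i$ indexed by $E_i$. Summing (10) over the sources gives

$$\Delta\boldsymbol\Sigma=\sum_\lambda Y_\lambda w_\lambda+\Delta\sum_i\mathbf X_i|_{E_i}.$$

The terminal therefore recovers $\boldsymbol\Sigma$ for every input.

It remains to count bits. Let $\sigma^2$ be the largest variance of a component of $X$. For a fixed choice of the vectors, each component of $Y_\lambda$ has variance at most $\sigma^2\sum_{i\in V_e}\|\ell_{i\lambda}\|^2$. An integer variable of variance $z$ has entropy at most $\frac12\log(2\pi\mathrm e(z+1/12))$ [16]. By Jensen's inequality, the entropy of $Y_\lambda$, averaged over the choice of vectors, is at most

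$$\frac r2\log\Bigl(2\pi\mathrm e\bigl(2\Gamma\sigma^2|V_e|+\tfrac1{12}\bigr)\Bigr).$$

This is at most $\rho_e$ for a suitable $K=K(\epsilon,\mu)$. Each relay encodes its tuple $(Y_\lambda)$ with a prefix code. Its expected length, averaged over the choice of vectors, is then at most

$$n_e\rho_e+1+s\beta k\lceil\log|\mathcal X|\rceil. \tag{11}$$

There are finitely many choices of the vectors. Concatenate many blocks, and use each choice in a fraction of the blocks that tends to its probability. The resulting code is deterministic. By the law of large numbers, the length per block at each relay converges in mean to a limit bounded by (11).

The terminal stops once it has received all the codewords. This is a stopping time because the codes are prefix codes. The expected number of slots per block is asymptotically at most

$$\frac{(1+\epsilon)k}{R_0}+O(\beta k)+O(1),$$

where the implied constants do not depend on $\beta$ or $k$. Letting $k\to\infty$ and then $\beta\to0$ gives $\mathcal C_0\ge R_0/(1+\epsilon)$, which proves the first bound.

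For the second bound, let $D$ be the diameter of $\mathcal X$. An integer $z$ satisfies $|z|\le z^2$. Hence each component of $Y_\lambda$ takes at most $1+D\sum_{i\in V_e}\|\ell_{i\lambda}\|^2$ values. Averaged over the choice of vectors, the logarithm of the number of values of $Y_\lambda$ is at most $r\log(1+2D\Gamma|V_e|)$. The same argument now applies with fixed-length indices and $\rho_e=r\log|V_e|+K$, after enlarging $K$ if needed. ∎

### A. Regular networks

*Proof of Theorem 1.* Let $U=[s]$, and let $C$ consist of all edges into the terminal. In a regular network $c(C)=\kappa s/d$. So for large $d$, (2) gives

$$\mathcal C_*\le\frac\kappa{H_d-\omega_d}.$$

For every $\epsilon>0$, Theorem 4 gives

$$\mathcal C_0\ge\frac{(1-\epsilon)\kappa}{\frac r2\log d+K},\qquad\mathcal C_{\rm fix}\ge\frac{(1-\epsilon)\kappa}{r\log d+K}.$$

Together with (1), these prove parts 1 and 2.

The two lower bounds need only $|V_e|\le d$ and $\kappa_i=\kappa$. If the mean view size is $\bar d$, then $c(C)=\kappa s/\bar d$, and (3) gives $\mathcal C_*\le(1+o(1))\,2\kappa/(r\log\bar d)$. This proves the extension to unequal views.

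In a resolvable network, let each class of relays handle $k/\kappa$ instances. Each relay compresses the sums over its view to $H_d$ bits per instance on average. This gives $\mathcal C_0\ge\kappa/H_d$ and proves part 3. ∎

### B. Comparison with earlier bounds

Take uniform bits indexed by the points of a projective plane of order $d-1$, with $d\ge4$. Take one relay of unit capacity for each line. This network is $(d,d)$-regular and has $s=d^2-d+1$ sources. By Theorem 1, $\mathcal C_0=(2+o(1))\,d/\log d$.

Any two sources share a relay, so no cut of finite capacity has a nontrivial strong partition in the sense of [9], [10]. The bounds of [8]–[10] therefore charge at most $\log(u+1)$ bits per instance to a cut that isolates $u$ sources.

- If $u\le d$, the cut has at least $ud-\binom u2\ge ud/2$ edges, and $\log(u+1)\le u$.
- If $u>d$, the cut has at least $d^2/2$ edges, and $\log(u+1)\le2\log d\le d$.

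Those upper bounds on the rate are thus at least $d/2$. They exceed the capacity by a factor of order $\log s$. No larger order is possible, since computing in a prime field of size at most $2s$ achieves the smallest source min-cut divided by $\log(2s)$ [2].

On a general $(d,\kappa)$-regular network with binary sources, that prime-field scheme has rate about $\kappa/\log s$. Theorem 4 improves on it by a factor of about $2\log s/\log d$, which is unbounded.

## VI. Conclusions and future work

For i.i.d. sources and large views, we have determined the first-order computation capacity of arithmetic sum on every regular relay network. It depends only on the min-cut and the view size. To this order, allowing errors does not improve on zero-error variable-length coding. The upper bound applies to any cut of any directed acyclic network.

Three questions remain open. First, we have determined the fixed-length zero-error capacity of regular networks only up to a factor of two. Theorem 3 suggests that our lower bound is the correct one, but its proof covers only a single instance. Second, we do not know whether the first bound of Theorem 4 is optimal to first order when the network is symmetric in the sources and its views are large but of very different sizes. Third, our code is for two-hop networks. Extending it to deeper networks would require controlling the growth of the integer coefficients along long paths.

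## Appendix A: Proof of (1)

Let $\phi$ be the centered normal density with covariance $\operatorname{Cov}X$. Since the differences of elements of $\mathcal X$ generate $\mathbb Z^r$, the local limit theorem [19, §22] states that

$$\sup_{z\in\mathbb Z^r}\Bigl|\,m^{r/2}p_m(z)-\phi\Bigl(\frac{z-m\,\mathbb EX}{\sqrt m}\Bigr)\Bigr|\to0,\qquad p_m(z):=\Pr(B_m=z).$$

Let $\Theta$ be uniform on $[0,1)^r$ and independent of $B_m$. The density of $(B_m+\Theta-m\,\mathbb EX)/\sqrt m$ converges pointwise to $\phi$, and so does its shift by $\mathbf u_j/\sqrt m$. By Scheffé's lemma both converge in $L^1$. Hence $\tau_m\to0$.

The variable $-\log\bigl(m^{r/2}p_m(B_m)\bigr)$ is bounded below uniformly in $m$. It converges in distribution to $-\log\phi(\xi)$, where $\xi$ has density $\phi$. Fatou's lemma gives $H_m\ge\frac r2\log(\nu m)-o(1)$.

For the reverse inequality, $H_m$ is the differential entropy of $B_m+\Theta$, whose covariance is $m\operatorname{Cov}X+I/12$. The Gaussian maximum-entropy bound gives $H_m\le\frac r2\log(\nu m)+o(1)$. ∎

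## Appendix B: Proof of Lemma 3

**Parameters.** Choose $\alpha,\zeta\in(0,1)$ with $(1+\epsilon)(1-\alpha)>1+\zeta$, and put $\delta=\alpha/20$. Choose $g$ so that a Poisson variable of mean $(1+\zeta)g$ is less than $g$ with probability at most $\delta/4$. Put $L=\lceil2g^2/\delta\rceil$ and $\Delta=L!$. These constants depend only on $\epsilon$.

For $j\ge1$, let

$$\delta_j=\delta\,8^{-(j-1)},\qquad p_j=\frac{2^{-j}}{\delta_jk}.$$

Choose $J\ge2$ with $\delta_J\le\beta$, and take $k$ large enough that $p_j\le1$ for $j<J$. Partition $[k]$ into groups of size $g$.

**The distribution.** Each vector is labelled with a stage and is drawn as follows.

- With probability $1-\alpha$, it has stage $0$. Choose a group and a point $a\in[L]$ uniformly. The vector equals $(1,a,\dots,a^{g-1})$ on that group and is zero elsewhere.
- For $1\le j<J$, it has stage $j$ with probability $\alpha2^{-j}$. Its entries are then independent. Each equals $+1$ with probability $p_j/2$, equals $-1$ with probability $p_j/2$, and is $0$ otherwise.
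- With the remaining probability, it is the zero vector and is not used.

Call a group *complete* if its stage-$0$ vectors include at least $g$ distinct points. Let $E_1$ be the union of the incomplete groups.

For $1\le j<J$, say that a stage-$j$ vector *isolates* $t\in E_j$ if $t$ is its only nonzero coordinate in $E_j$. Let $E_{j+1}$ be the set of $t\in E_j$ that no stage-$j$ vector isolates. Put $E=E_J$. Let $\mathcal G$ be the event that $|E_j|\le\delta_jk$ for all $j\le J$.

**Claim 2.** $\Pr(\mathcal G)\to1$.

*Proof.* With probability tending to $1$, there are at least $(1+\zeta)k$ vectors of stage $0$, and at least $\alpha2^{-j}k$ vectors of stage $j$ for each $1\le j<J$. Condition on stage labels with this property.

By Poisson approximation, a given group receives fewer than $g$ vectors with probability at most $\delta/4+o(1)$. Its first $g$ points contain a repetition with probability at most $g^2/(2L)\le\delta/4$. So $\mathbb E|E_1|\le(\delta/2+o(1))k$. Changing one vector changes $|E_1|$ by at most $g$. The Efron–Stein inequality then gives $\operatorname{Var}|E_1|=O(k)$, and hence $|E_1|\le\delta k$ with probability tending to $1$.

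Now condition also on the stages below $j$, and suppose that $|E_j|\le\delta_jk$. A stage-$j$ vector isolates a given $t\in E_j$ with probability

$$p_j(1-p_j)^{|E_j|-1}\ge p_j(1-2^{-j})\ge p_j/2.$$

The probability that no vector isolates $t$ is therefore at most

$$\exp\Bigl(-\frac{\alpha2^{-j}k\,p_j}2\Bigr)=\exp\Bigl(-\frac{\alpha2^j}{16\delta}\Bigr)\le\exp(-2.5)<\frac19.$$

Thus $\mathbb E|E_{j+1}|\le\delta_jk/9$. Each vector isolates at most one coordinate, so the variance is again $O(k)$. Hence $|E_{j+1}|\le\delta_jk/8=\delta_{j+1}k$ with probability tending to $1$. The number of stages does not depend on $k$, so the claim follows. ∎

**The linear forms.** For $t\in E_j\setminus E_{j+1}$, let $w^{(t)}$ be the first stage-$j$ vector that isolates $t$. Different coordinates get different vectors. Starting from $y^J=x-x|_E$, define

$$y^j=y^{j+1}-\sum_{t\in E_j\setminus E_{j+1}}w^{(t)}(t)\,y^{j+1}(t)\;w^{(t)},\qquad j=J-1,\dots,1. \tag{12}$$

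Every coordinate of $y^j$ is an integer linear form in $x$. On $E_j$, the vector $w^{(t)}$ has only one nonzero entry, namely $w^{(t)}(t)=\pm1$. By downward induction, $y^j$ vanishes on $E_j$. In particular, $y^1$ is supported on the complete groups.

Assign to $w^{(t)}$ the form $\Delta\,w^{(t)}(t)\,y^{j+1}(t)$. To obtain (10), it remains to express $\Delta y^1$ in the stage-$0$ vectors.

In each complete group, select the first $g$ vectors with distinct points. They form a Vandermonde matrix. The entries of its inverse are the coefficients of the Lagrange polynomials

$$\prod_{a'\ne a}\frac{z-a'}{a-a'}.$$

The denominator $\prod_{a'\ne a}(a-a')$ divides $(a-1)!\,(L-a)!$, which divides $\Delta$. So $\Delta$ times the inverse is an integer matrix. Its entries are bounded in absolute value by a constant $D_0$ that depends only on $g$ and $L$. Apply this matrix to the restriction of $y^1$ to the group, and assign the resulting forms to the selected vectors. Give every remaining vector the zero form. This proves (10).

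**The second moments.** Let $\mathcal F$ record the stage labels, the stage-$0$ vectors, and, for each $1\le j<J$, the restrictions of the stage-$j$ vectors to $E_j$. It determines the sets $E_j$, the event $\mathcal G$ and all the selections above.

Each $E_j$ depends only on the stages below $j$, and $\mathcal F$ examines no entry of a stage-$j$ vector outside $E_j$. Given $\mathcal F$, these unexamined entries are therefore still independent, with mean $0$ and variance $p_j$.

The forms $y^{j+1}(t)$ depend only on $\mathcal F$ and on the stages above $j$. Hence, for $t'\notin E_j$, the cross terms arising from (12) have mean zero, and

$$\mathbb E\bigl[\|y^j(t')\|^2\,\big|\,\mathcal F\bigr]=\mathbb E\bigl[\|y^{j+1}(t')\|^2\,\big|\,\mathcal F\bigr]+p_j\sum_{t\in E_j\setminus E_{j+1}}\mathbb E\bigl[\|y^{j+1}(t)\|^2\,\big|\,\mathcal F\bigr].$$

For $t'\in E_j$, the left side is zero.

Let $m_j=\max_t\mathbb E[\|y^j(t)\|^2\mid\mathcal F]$. On $\mathcal G$ we have $p_j|E_j|\le2^{-j}$, so $m_j\le(1+2^{-j})\,m_{j+1}$. Since $m_J\le1$, on $\mathcal G$ every $m_j$ is at most

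$$\prod_{j\ge1}(1+2^{-j})<3.$$

On $\mathcal G$, the conditional mean of $\|\ell_\lambda\|^2$ is therefore at most $3\Delta^2$ for a vector of stage $j\ge1$, and at most $3g^2D_0^2$ for a vector of stage $0$. The lemma holds with any integer $\Gamma\ge3\max(\Delta^2,g^2D_0^2)$, and this bound depends only on $\epsilon$. ∎
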